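# Robust Vehicle Pre-Allocation with Coupled Recourse: When Linear Decision Rules Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the vehicle pre-allocation model of Hao et al. (2020), we ask when a lifted linear decision rule solves a two-stage distributionally robust problem exactly. They prove exactness when each region's cost depends only on its own demand and each scenario specifies means, variance bounds and a box support. We keep this ambiguity set and allow any fixed, complete linear recourse with demand on the right-hand side. We give a necessary and sufficient condition on the dual polytope for exactness at all right-hand sides and all such ambiguity sets. The condition can be tested one region at a time. When it fails, no fixed degree makes polynomial rules exact on all instances. We then let idle vehicles be re-dispatched between regions, assuming the triangle inequality and priority for local passengers. We identify the networks on which the linear rule is always exact, and give a pseudo-polynomial reformulation on which it is exact for every network. With binary-encoded, possibly asymmetric dispatch costs, the problem is NP-hard even with one scenario and one uncertain demand.

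**Key words:** vehicle pre-allocation; distributionally robust optimization; linear decision rule; marginal moments; transshipment

## 1. Introduction

In this paper, we study vehicle pre-allocation when the decisions taken after demand is observed link the regions together. Our starting point is Hao et al. (2020), where an operator positions idle taxis before demand is known. Covariates such as rainfall define scenarios, and each scenario carries marginal moment information on demand. The direct reformulation of their problem is exponentially large. Their Proposition 2 shows that nothing is lost by making the recourse affine in demand and in auxiliary variables that bound its squared deviations. This gives a second-order cone program (SOCP) of polynomial size.

In that model the recourse separates by region, so a taxi left idle cannot serve a passenger next door. Once it can, the rule may fail badly. We give a network of $M$ regions on which it overstates the worst-case expected loss by a factor of at least $(M-1)/6$.

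Our main result, Proposition 1, determines which recourse structures keep the rule exact. For fixed and complete recourse, the rule is exact for all right-hand sides and all scenario-wise marginal moment sets if and only if the dual price of each demand has a property that we call *resolvability*. The result of Hao et al. is the case in which the dual polytope is a box.

The characterization has two consequences. First, exactness is local: if the rule is exact whenever only one demand is uncertain, then it is exact when all demands are uncertain and arbitrarily dependent. Second, raising the degree does not enlarge the class: if polynomial rules of some fixed degree are always exact for a recourse structure, then so is the lifted linear rule.

We apply the result to re-dispatch networks that satisfy the triangle inequality and give priority to local passengers. In the natural formulation, the rule is always exact precisely when each transfer is either unprofitable or free between regions with equal fares (Proposition 2). Cutting each fare into layers makes the rule exact on every such network (Proposition 3). The resulting SOCP has pseudo-polynomial size, and polynomial size if the dispatch costs take a fixed number of values. Unless P = NP, no exact polynomial-time method exists in general (Proposition 4).

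## 2. Literature Review

Affine recourse in robust optimization goes back to Ben-Tal et al. (2004). For lifted ambiguity sets, Bertsimas et al. (2019) prove exactness under complete recourse with one recourse variable. Their ambiguity sets may contain cross-moment information, which ours do not. He et al. (2020) give sufficient conditions for a repositioning model with multidimensional recourse, and Hao et al. (2020) treat separable recourse with several scenarios. Long et al. (2024) study segregated affine rules for supermodular costs when mean absolute deviations are bounded. Georghiou et al. (2026) give sufficient conditions for affine rules to be optimal at every realization, and Qi and Yang (2026) test such pointwise optimality after a problem is solved. The rules considered here need only be optimal in worst-case expectation.

The closest characterization is due to Leclère (2026). For a bounded dual feasible set, he shows that affine rules are exact for every affine right-hand side if and only if the uncertainty set or the dual feasible set is a simplex, and he extends this to mean–support ambiguity. There, the coefficients of the uncertainty are allowed to vary. We fix those coefficients and use variance information, which leads to a much larger class than simplices. To our knowledge, no necessary and sufficient condition was known for the lifted rule in this setting.

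A second stream computes bounds from marginal information without decision rules. Meilijson and Nádas (1979) and Bertsimas et al. (2004) treat 0–1 problems. Natarajan et al. (2009), Mak et al. (2015) and Chen et al. (2022) use binary expansions and extended formulations, and the last of these also gives a tractability condition based on sublattices. Our layering follows this approach, using the threshold encoding of Hochbaum and Naor (1994). What Proposition 3 adds is that a linear decision rule attains the bound.

For newsvendor networks, Govindarajan et al. (2021) study the problem with a full covariance matrix, which is NP-hard. Our hardness result needs only one random variable. Its proof uses a cube of the type introduced by Klee and Minty (1972). The idea of comparing two slightly different copies of an exponential network construction comes from Disser and Skutella (2019).

## 3. Vehicle Allocation Problem with Recourse

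The operator holds $S_i$ vehicles at supply node $i\in[N]=\{1,\dots,N\}$ and sends $x_{ij}$ of them to region $j\in[M]$ at unit cost $w_{ij}$. Region $j$ then has $q_j=\sum_i x_{ij}$ vehicles, demand $z_j$ and fare $r_j>0$.

After demand is observed, a vehicle may be re-dispatched from $k$ to $j$ at cost $d_{kj}\ge0$, where $d_{kk}=0$. We assume throughout that these costs satisfy the triangle inequality and that

$$c_{kj}:=d_{kj}+r_k-r_j\ge0 .$$

The last condition says that it never pays to abandon a local passenger. The costs need not be symmetric. Let $f_{kj}$ count transfers and $y_j$ count unused vehicles. Revenue net of dispatch costs is $r^\top q$ minus the loss

$$
\min_{y,f\ge0}\Big\{\sum_j r_jy_j+\sum_{k\ne j}c_{kj}f_{kj}\ :\ y_j+\sum_{k\ne j} f_{jk}-\sum_{k\ne j} f_{kj}\ge q_j-z_j,\ j\in[M]\Big\}. \tag{1}
$$

Consider an optimal solution with the least total flow. No region both sends and receives, by the triangle inequality. No region sends more than its surplus, because $c_{kj}\ge0$. Every receiving region has $y_j=0$, because $d_{kj}\ge0$. This solution is therefore implementable, and

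$$\sum_j y_j+\sum_{k\neq j} f_{kj}=\sum_j(q_j-z_j)^+. \tag{2}$$

If $d_{kj}\ge r_j$ for all $k\ne j$, the loss is $\sum_jr_j(q_j-z_j)^+$, as in Hao et al. (2020).

Problem (1) is an instance of the general recourse cost $Q(h+Az)$, where $h\in\mathbb R^m$ depends on the first-stage decision and

$$Q(b)=\min_y\{c^\top y: By\ge b\}=\max_{\pi\in\mathcal D}\pi^\top b,\qquad \mathcal D=\{\pi\ge0:B^\top\pi=c\}.$$

We assume that $c\ne0$ and that $\mathcal D$ is nonempty and bounded. The assumption on $\mathcal D$ means that recourse is complete and $Q$ is finite. For (1), eliminating the multipliers of the sign constraints identifies $\mathcal D$ with

$$\{\pi\in\mathbb R^M: 0\le\pi\le r,\ \ \pi_k-\pi_j\le c_{kj}\ \text{for all } k\ne j\}, \tag{3}$$

and the dual objective is $\pi^\top(q-z)$.

Scenario $l\in[L]$ has probability $p_l$. Given this scenario, the demand distribution lies in

$$\mathbb F_l=\big\{\mathbb P:\ \mathbb P(\tilde z\in\mathcal Z_l)=1,\ \ \mathbb E_{\mathbb P}\tilde z=\mu_l,\ \ \mathbb E_{\mathbb P}(\tilde z_j-\mu_{jl})^2\le\sigma_{jl}^2\ \text{for all } j\big\},$$

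where $\mathcal Z_l$ is a compact box containing $\mu_l$. Sides of the box may be single points. Writing $\Psi(h)=\sum_lp_l\sup_{\mathbb P\in\mathbb F_l}\mathbb E_{\mathbb P}Q(h+A\tilde z)$, the operator solves

$$\max_{x\ge0}\Big\{\sum_{i,j}(r_j-w_{ij})x_{ij}-\Psi(h(x)):\ \sum_jx_{ij}\le S_i,\ i\in[N]\Big\}. \tag{4}$$

## 4. Optimality of Linear Decision Rules

### 4.1. Linear and Polynomial Rules

The lifted support is $\mathcal W_l=\{(z,u):z\in\mathcal Z_l,\ u_j\ge(z_j-\mu_{jl})^2\text{ for all }j\}$. The linear decision rule approximation replaces $\Psi$ in (4) by

$$\hat\Psi(h)=\inf\Big\{\sum_lp_l\,c^\top y^l(\mu_l,\sigma_l^2):\ y^l\text{ affine},\ \ By^l(z,u)\ge h+Az\text{ on }\mathcal W_l\Big\}. \tag{5}$$

The cost of a feasible rule is bounded below on $\mathcal W_l$, so it is nondecreasing in $u$. The objective in (5) is therefore the worst-case expected cost over distributions on $\mathcal W_l$ with $\mathbb E\tilde z=\mu_l$ and $\mathbb E\tilde u\le\sigma_l^2$. For separable recourse, this is the approximation in problem (10) of Hao et al. (2020).

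We also consider rules $y^l(z)$ that are polynomials of degree at most $\delta$ and feasible on $\mathcal Z_l$. Let $\Psi_\delta(h)$ be the infimum of their worst-case expected costs. Substituting $u_j=(z_j-\mu_{jl})^2$ shows that

$$\Psi\le\Psi_\delta\le\hat\Psi\qquad\text{for }\delta\ge2. \tag{6}$$

### 4.2. Resolvable Prices

The *price* of demand $j$ is the function $a_j(\pi)=\pi^\top A_j$, where $A_j$ is column $j$ of $A$. The following definitions apply to any affine function $a$ on a polytope $\mathcal D$ with vertex set $\mathcal V$. The *levels* of $a$ are its values on $\mathcal V$.

**Definition 1.** A *split* of $a$ is a finite family $\lambda=(\lambda_t)$ of affine functions, indexed by real numbers $t$, such that on $\mathcal D$

$$\lambda_t\ge0,\qquad\sum_t\lambda_t=1,\qquad\sum_tt\lambda_t=a .$$

It is *sharp* at a vertex $\omega$ if $\lambda_{a(\omega)}(\omega)=1$. It *fits* a point $\pi$ if $\pi$ is a convex combination of vertices at which it is sharp. The function $a$ is *resolvable* if every point of $\mathcal D$ is fitted by some split.

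We put $\lambda_t=0$ for unused indices. Affine partitions of unity of this kind are known as measurements in general probabilistic theories (see Plávala 2023).

**Example 1.** If $a$ has only two levels $t_0<t_1$, then $\lambda_{t_1}=(a-t_0)/(t_1-t_0)$ and $\lambda_{t_0}=1-\lambda_{t_1}$ form a split that is sharp at every vertex. This covers separable recourse, and any recourse whose prices are coordinates of a 0–1 polytope. On a simplex, every $a$ is resolvable: add the barycentric coordinates of the vertices at each level.

Several splits may be needed. Take $a(\pi)=\pi_1$ on the polytope with vertices $(\pm1,1,0)$, $(0,-1,0)$ and $(0,0,\pm1)$. For $s\in\{-1,1\}$, the split

$$\lambda_{\pm1}=\frac{1+\pi_2-s\pi_3}4\pm\frac{\pi_1}2,\qquad \lambda_0=\frac{1-\pi_2+s\pi_3}2$$

fits the half where $s\pi_3\ge0$. No split is sharp at all five vertices, since $\lambda_0$ would then equal both $1$ and $1/2$ at the origin.

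A *representation* of $\pi$ is a probability distribution $\nu$ on $\mathcal V$ with mean $\pi$. It is *maximal* for $a$ if it maximizes $\mathbb E_\nu a^2$ among the representations of $\pi$. We denote this maximum by $\phi(\pi)$.

**Lemma 1.** *Let $a$ be resolvable.*

1. *Every split satisfies $\phi\le\sum_tt^2\lambda_t$, with equality at the points it fits. If $\lambda$ fits $\pi$, a representation $\nu$ of $\pi$ is maximal if and only if $\lambda$ is sharp on its support. In that case $\lambda_t(\pi)=\nu(a=t)$, so $\Lambda_t(\pi):=\lambda_t(\pi)$ does not depend on the fitting split.*
2. *Every point is fitted by a split whose indices are all levels of $a$.*
3. *$\Lambda_t((1-\theta)\pi+\theta\pi')\ge(1-\theta)\Lambda_t(\pi)$ for all $\pi,\pi'\in\mathcal D$ and $\theta\in[0,1]$.*
4. *A representation is maximal if its conditional distribution on each level is maximal for its own mean.*
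5. *If two vertices have different levels, every vertex of the smallest face containing both has one of these two levels.*

*Proof.* See Appendix A.1.

Resolvability concerns one price at a time, whereas the worst-case distribution couples all regions. The next lemma connects the two.

**Lemma 2.** *If each of $a_1,\dots,a_M$ is resolvable, then every point of $\mathcal D$ has a representation that is maximal for all of them at once.*

*Proof.* See Appendix A.2.

### 4.3. Characterization

Lemma 2 lets us turn any affine upper bound on the recourse cost into a decision rule.

**Lemma 3.** *Suppose that every price is resolvable. Let $\mathcal W=\prod_j\mathcal W^j$, where $\mathcal W^j$ is a nonempty set of pairs $(z_j,u_j)$, the scalar $z_j$ is bounded, and $u_j$ is a nonnegative scalar or vector. If $g$ is affine and $g(z,u)\ge Q(h+Az)$ on $\mathcal W$, then some affine $y$ satisfies*

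$$By(z,u)\ge h+Az\quad\text{and}\quad c^\top y(z,u)\le g(z,u)\qquad\text{on }\mathcal W .$$

*Proof.* See Appendix A.3.

We can now state the main result.

**Proposition 1.** *Fix $(A,B,c)$ with $c\ne0$ and $\mathcal D$ nonempty and bounded. The following are equivalent.*

*(a) Each price $a_j$ is resolvable on $\mathcal D$.*

*(b) $\hat\Psi(h)=\Psi(h)$ for every $h\in\mathbb R^m$ and every ambiguity set of the form in section 3.*

*(c) There is a degree $\delta\ge2$ such that $\Psi_\delta(h)=\Psi(h)$ for every $h\in\mathbb R^m$ and every such ambiguity set with one scenario and only one uncertain demand.*

*Proof.* See Appendix A.4.

Under (a), the exact and approximate objectives agree at every allocation, so they have the same optimal allocations. This remains true if $x$ must be integer.

Lemma 3 also carries sufficiency beyond variances and expectations. The proof that (a) implies (b) applies to bounds on any finite family of continuous nonnegative functions of single demands, such as absolute deviations or semivariances, provided the ambiguity set is nonempty. It also applies to the term $\mathbb E(Q-\tau)^+$ in conditional value-at-risk. Indeed, if $g\ge(Q-\tau)^+$, then the rule obtained from $g+\tau$ satisfies $(c^\top y-\tau)^+\le g$.

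## 5. Solution Approach

We return to the re-dispatch model (1), under the assumptions of section 3. Its prices are $a_j(\pi)=-\pi_j$ on the polytope (3).

### 5.1. Linear Decision Rule on the Original Network

We begin with an example of how large the error can be.

**Example 2.** Take one scenario and regions $0,1,\dots,n$ with common fare $r=2^{n+1}-2$. Let $d_{0k}=2^k-2$ for $k\in[n]$, and let all other transfers cost $r$. Regions $1,\dots,n$ have known shortages, and the first $k$ of these sum to $2^k$. The surplus $\xi=q_0-z_0$ has mean $0$, variance at most $1$ and support $[-2^{n+1},2^{n+1}]$.

Serving the cheapest regions first gives the loss $\sum_{k=1}^n2^k(\xi-2^k)^+$. If $t=2^k$ corresponds to the last positive term, extending the sum to all smaller integers $k$ bounds it by $2t\xi-\frac43t^2\le\frac34\xi^2$. Hence $\Psi\le3/4$.

Now take a feasible linear rule. Let $g_k$ be $y_0+\dots+y_k$ plus the flow leaving $\{0,\dots,k\}$. Then $g_k\ge(\xi-2^k)^+$, and the cost of the rule is at least $\sum_{k=1}^n2^kg_k$. Give each of $\xi=\pm2^{k+1}$ probability $4^{-k}/8$, and put the remaining mass at $0$. This distribution has variance $1$ and $g_k$ is affine, so taking expectations gives $g_k(\mu,\sigma^2)\ge2^{-k}/8$. Thus $\hat\Psi\ge n/8$ and $\hat\Psi/\Psi\ge n/6$.

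Proposition 1 identifies the networks on which no error can occur.

**Proposition 2.** *Fix the fares and dispatch costs. The linear decision rule applied to (1) gives the optimal value of (4) for all supplies, allocation costs and ambiguity sets if and only if every pair $k\ne j$ satisfies*

$$d_{kj}\ge r_j\qquad\text{or}\qquad\big(d_{kj}=0\ \text{ and }\ r_k=r_j\big). \tag{7}$$

*If (7) fails, then for each $\delta\ge2$, polynomial rules of degree $\delta$ understate the optimal value on some instance with one scenario, nonnegative demands and one uncertain demand.*

*Proof.* See Appendix A.5.

### 5.2. Linear Decision Rule on a Layered Network

Resolvability depends on the formulation, so a failure can be repaired by rewriting the recourse problem. For each region $j$, choose a grid $0=t_{j0}<t_{j1}<\dots<t_{jK_j}=r_j$ containing coordinate $j$ of every vertex of (3). Let $K=\max_jK_j$. Create a node $(j,s)$ for each $s\in[K_j]$, and two kinds of arcs:

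- an arc from $(j,s)$ to $(j,s-1)$ whenever $s\ge2$;
- an arc from $(k,s)$ to $(j,s')$ whenever $k\ne j$ and $t_{ks}>c_{kj}$, where $s'$ is the least index with $t_{js'}\ge t_{ks}-c_{kj}$.

The index $s'$ exists because $r_k-c_{kj}\le r_j$. With one flow variable per arc, the layered recourse problem is

$$\min_{y,f\ge0}\Big\{\sum_{j,s}y_{js}:\ y_{js}+\mathrm{out}_f(j,s)-\mathrm{in}_f(j,s)\ge(t_{js}-t_{j,s-1})(q_j-z_j)\ \text{ for all }j,s\Big\}. \tag{8}$$

**Proposition 3.** *Problems (1) and (8) have the same value. The linear decision rule applied to (8) solves (4) exactly, as an SOCP with $O(LM^3K+MN)$ variables and constraints. One may take $K\le\max_jr_j$ if fares and dispatch costs are integers. For arbitrary fares, one may take $K\le(M+1)(2M-1)^p$ if the dispatch costs have at most $p$ distinct positive values.*

*Proof.* See Appendix A.6.

For general data, we can round every $r_j$ and $c_{kj}$ in (1) up to a multiple of $\varepsilon$. This preserves the assumptions of section 3 and gives $K\le\lceil\max_jr_j/\varepsilon\rceil$. For nonnegative demands, (2) shows that the loss rises by at most $\varepsilon\sum_iS_i$. The resulting allocation is therefore within $\varepsilon$ per vehicle of optimal.

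### 5.3. Computational Complexity

Unless P = NP, the dependence on the size of the numbers cannot be removed.

**Proposition 4.** *For binary-encoded rational data, it is NP-hard to decide whether the optimal value of (4) with recourse (1) is at most a given number. This holds with one scenario, equal fares and one uncertain demand, when dispatch costs may be asymmetric.*

*Proof.* See Appendix A.7.

## 6. Conclusion

In this paper, we characterize the fixed and complete recourse structures for which the lifted linear decision rule is always exact under scenario-wise marginal moment information. We also use the characterization to extend the exact solution of the vehicle pre-allocation problem to networks with re-dispatch.

The characterization concerns all instances of a given structure, and the rule can still be exact on particular instances when the condition fails. We have not determined the complexity of testing resolvability for general matrices. Incomplete recourse and multi-period allocation are also left for future research.

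## Appendix A. Proofs

### A.1. Proof of Lemma 1

*Part 1.* The affine function $\ell=\sum_tt^2\lambda_t$ satisfies

$$\ell(\pi)-a(\pi)^2=\sum_t(t-a(\pi))^2\lambda_t(\pi)\ge0 . \tag{9}$$

At a vertex, equality holds exactly when $\lambda$ is sharp. Every representation $\nu$ of $\pi$ therefore has $\mathbb E_\nu a^2\le\ell(\pi)$, with equality exactly when $\lambda$ is sharp on its support. If $\lambda$ fits $\pi$, equality is attained. Finally, sharpness gives $\lambda_t(\pi)=\mathbb E_\nu\lambda_t=\nu(a=t)$.

*Part 2.* The set fitted by a split is the convex hull of a subset of $\mathcal V$. There are finitely many such sets and they cover $\mathcal D$. Those of full dimension have a closed and dense union, so they already cover $\mathcal D$. For a corresponding split, if $t$ is not a level, then $\lambda_t$ vanishes at all sharp vertices and hence on $\mathcal D$.

*Part 3.* Let $\pi_\theta=(1-\theta)\pi+\theta\pi'$. Finitely many closed intervals cover $[0,1]$, on each of which a single split fits $\pi_\theta$. On such an interval, for $\theta<1$,

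$$\frac{\Lambda_t(\pi_\theta)}{1-\theta}=\lambda_t(\pi)+\frac{\theta}{1-\theta}\lambda_t(\pi')$$

is nondecreasing. The left side is thus nondecreasing on $[0,1)$. The case $\theta=1$ is trivial.

*Part 4.* Let $\nu$ represent $\pi$, and let $\pi^t$ be its conditional mean on a level $t$ of positive probability. By hypothesis and part 1, $\Lambda_t(\pi^t)=1$. Part 3 gives $\Lambda_t(\pi)\ge\nu(a=t)$. Both sides sum to one over $t$, so they are equal. Hence $\mathbb E_\nu a^2=\phi(\pi)$.

*Part 5.* By part 4, the uniform distribution on the two vertices is maximal for their midpoint $\pi$. So $\Lambda_t(\pi)=0$ outside their two levels. The midpoint lies in the relative interior of the face, and so has a representation giving positive weight to any chosen vertex $\omega$ of that face. Part 3 then gives $\Lambda_{a(\omega)}(\pi)>0$. ∎

### A.2. Proof of Lemma 2

Write $\phi_j$ for the function $\phi$ of $a_j$. Representations of a point in a face use only vertices of that face. Hence resolvability passes to faces, and $\phi_j$ is unchanged there.

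*Two functions.* We use induction on $\dim\mathcal D$. The claim is trivial if either function is constant. Otherwise, rescale both affinely to have range $[0,1]$. This affects neither resolvability nor maximality.

Let $\nu$ maximize $\mathbb E_\nu(a_1^2+a_2^2)$ among the representations of a given point. We show that $\nu$ is maximal for $a_1$. By symmetry, it is then maximal for $a_2$ as well.

Suppose it is not. By Lemma 1(4), its conditional distribution on some level $t^*$ of $a_1$ is not maximal for $a_1$. That conditional distribution still maximizes $\mathbb E(a_1^2+a_2^2)$ for its own mean. We may therefore assume that $a_1=t^*$ on the support of $\nu$. Let $\pi$ be its mean.

If $\pi$ lay in a proper face, induction would give a representation with value $\phi_1(\pi)+\phi_2(\pi)$, which exceeds that of $\nu$. So $\pi$ lies in the relative interior of $\mathcal D$.

Choose a split $\lambda$ of $a_1$ that fits $\pi$ and has indices in $[0,1]$. At a vertex of level $0$ we must have $\lambda_0=1$, and at a vertex of level $1$ we must have $\lambda_1=1$. Both functions are therefore positive at $\pi$. Let $e\in\{0,1\}$ attain

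$$p:=\lambda_e(\pi)=\min\{\lambda_0(\pi),\lambda_1(\pi)\}\in(0,\tfrac12].$$

By (9),

$$\phi_1(\pi)-(t^*)^2\ge p\big[(t^*)^2+(1-t^*)^2\big]\ge p/2. \tag{10}$$

Take a representation of $\pi$ that is maximal for $a_1$. Let $\nu'$ be its conditional distribution on level $e$, with mean $\pi'$, and let $\pi''$ be the conditional mean of the remainder. Then $\pi=p\pi'+(1-p)\pi''$ and $\lambda_e(\pi'')=0$. Thus $\pi''$ lies in a proper face. By induction, it has a representation $\nu''$ that is maximal for both functions. The mixture $\bar\nu=p\nu'+(1-p)\nu''$ represents $\pi$ and is still maximal for $a_1$.

Next choose a split of $a_2$ that fits $\pi''$ and has indices in $[0,1]$, and let $\ell$ be its function in (9). Since $t^2\le t$ on $[0,1]$,

$$\ell(\pi')\le a_2(\pi')\le a_2(\pi')^2+\tfrac14\le\mathbb E_{\nu'}a_2^2+\tfrac14 .$$

Also $\ell(\pi'')=\mathbb E_{\nu''}a_2^2$. Therefore

$$\phi_2(\pi)\le\ell(\pi)\le\mathbb E_{\bar\nu}a_2^2+p/4. \tag{11}$$

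Combining (10) and (11),

$$\mathbb E_{\bar\nu}(a_1^2+a_2^2)\ge(t^*)^2+\phi_2(\pi)+p/4>\mathbb E_\nu(a_1^2+a_2^2),$$

which is a contradiction.

*More functions.* We use induction on $M$, over all polytopes. Given $\pi$, choose a split of $a_1$ that fits it, and let $\mathcal C$ be the convex hull of its sharp vertices.

Let $j\ge2$. Every point of $\mathcal C$ has a representation that is maximal for both $a_1$ and $a_j$. By Lemma 1(1), this representation uses only vertices of $\mathcal C$, and any split of $a_j$ fitting the point is sharp on its support. Thus $a_j$ is resolvable on $\mathcal C$, with the same $\phi_j$.

By induction, $\pi$ has a representation on the vertices of $\mathcal C$ that is maximal for $a_2,\dots,a_M$. It is also maximal for $a_1$, by Lemma 1(1). ∎

### A.3. Proof of Lemma 3

Choose $y^\circ$ with $c^\top y^\circ=1$. Then $\pi^\top By^\circ=1$ on $\mathcal D$, so every affine function on $\mathcal D$ has the form $\pi^\top b$.

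Write $g=g_0+\sum_jg_j(z_j,u_j)$ with $g_0$ constant and each $g_j$ linear. Define

$$\kappa_j(t)=\inf_{\mathcal W^j}\{g_j(z_j,u_j)-tz_j\}.$$

These numbers are finite because $g$ is bounded below on the product set $\mathcal W$ and $z$ is bounded. For each vertex $\omega$, minimizing the nonnegative function $g-\omega^\top(h+Az)$ over $\mathcal W$ gives

$$g_0-\omega^\top h+\sum_j\kappa_j(a_j(\omega))\ge0. \tag{12}$$

For a tuple $\lambda=(\lambda^1,\dots,\lambda^M)$ of splits of $a_1,\dots,a_M$, define the affine function

$$\rho_\lambda(\pi)=g_0-\pi^\top h+\sum_{j,t}\kappa_j(t)\lambda^j_t(\pi).$$

By (12), it is nonnegative on the convex hull of the vertices at which all $M$ splits are sharp. By Lemmas 1(1) and 2, finitely many such hulls cover $\mathcal D$. The maximum of the corresponding functions $\rho_\lambda$ is thus nonnegative on $\mathcal D$. By the minimax theorem, so is some convex combination of them. Convex combinations of splits are splits, so there is a single tuple $\lambda$ with $\rho_\lambda\ge0$ on $\mathcal D$.

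For all $\pi\in\mathcal D$ and all $(z,u)$,

$$g(z,u)-\pi^\top(h+Az)=\rho_\lambda(\pi)+\sum_{j,t}\lambda^j_t(\pi)\big[g_j(z_j,u_j)-tz_j-\kappa_j(t)\big].$$

The right side has the form $\sum_k\theta_k(z,u)\,\pi^\top b_k$, where each $\theta_k$ is affine and nonnegative on $\mathcal W$, and $\pi^\top b_k\ge0$ on $\mathcal D$.

The affine vector function $g\,By^\circ-h-Az-\sum_k\theta_kb_k$ is therefore orthogonal to $\mathcal D$. Expand it in the functions $1$, $z_j-\inf_{\mathcal W^j}z_j$ and the coordinates of $u$. These are nonnegative on $\mathcal W$, and their coefficient vectors are orthogonal to $\mathcal D$. Adding these terms to the sum gives

$$g(z,u)\,By^\circ-h-Az=\sum_k\theta_k(z,u)\,b_k$$

with the same sign properties.

Each $k$ has $Q(-b_k)\le0$, so some $y_k$ satisfies $By_k\ge-b_k$ and $c^\top y_k\le0$. The rule $y=g\,y^\circ+\sum_k\theta_ky_k$ has both required properties. ∎

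### A.4. Proof of Proposition 1

*(a) implies (b).* The probability measures on $\mathcal Z_l$ form a weakly compact convex set. The Lagrangian of the moment constraints is continuous and affine in the measure, and affine in the multipliers. Sion's (1958) minimax theorem therefore allows the supremum and infimum to be exchanged, giving

$$\sup_{\mathbb P\in\mathbb F_l}\mathbb E_{\mathbb P}Q(h+A\tilde z)=\inf\{g(\mu_l,\sigma_l^2):\ g\text{ affine},\ g(z,u)\ge Q(h+Az)\text{ on }\mathcal W_l\}.$$

Since $(\mu_l,\sigma_l^2)\in\mathcal W_l$, Lemma 3 gives $\hat\Psi\le\Psi$. The reverse inequality is in (6).

*(b) implies (c).* This follows from (6).

*(c) implies (a).* Fix $j$ and write $a=a_j$. We may assume that $a$ is not constant. The function $\phi$ is concave and piecewise affine, and its full-dimensional pieces cover $\mathcal D$. Let $\ell$ be the affine function of one such piece. Then $\ell(\omega)\ge a(\omega)^2$ on $\mathcal V$, and the piece is the convex hull of

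$$\mathcal S=\{\omega\in\mathcal V:\ell(\omega)=a(\omega)^2\}.$$

In particular, $\mathcal S$ affinely spans $\mathcal D$. It suffices to construct a split that is sharp on $\mathcal S$.

*Step 1: the instances.* Choose $h$ with $\pi^\top h=-\ell(\pi)/2$ on $\mathcal D$. Fix all demands at zero except $z_j=\zeta$. Then

$$Q(h+A_j\zeta)=\max_{\omega\in\mathcal V}\{a(\omega)\zeta-\ell(\omega)/2\}\le\zeta^2/2,$$

with equality at $\zeta=a(\omega)$ for each $\omega\in\mathcal S$.

Let $\mathbb P^\circ$ be the distribution of $a(\omega)$ when $\omega$ is uniform on $\mathcal S$. Let $\mu$ be its mean and $\sigma^2>0$ its variance. Use these moments and the support $[\mu-R,\mu+R]$. For all large $R$, the distribution $\mathbb P^\circ$ is admissible, and so $\Psi(h)=\Psi^\circ:=(\mu^2+\sigma^2)/2$.

By (c), some feasible rule $y^R(\zeta)$ of degree at most $\delta$ has worst-case expected cost at most $\Psi^\circ+1/R$. Its slack $s^R=By^R-h-A_j\zeta$ is nonnegative on the support and satisfies

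$$\pi^\top s^R(\zeta)+\pi^\top h+a(\pi)\zeta=c^\top y^R(\zeta)\qquad\text{for all }\pi\in\mathcal D. \tag{13}$$

*Step 2: passing to a quadratic limit.* Discard the rows $i$ for which $\pi_i=0$ throughout $\mathcal D$, since they do not contribute to (13). Some $\pi^\circ\in\mathcal D$ is positive in every remaining row. By (13), there is a constant $H$, independent of $R$, that bounds the expectation of $(\pi^\circ)^\top s^R$ under every admissible distribution.

For $|\tau|\le R$, put mass $\sigma^2/(2\sigma^2+2\tau^2)$ at each of $\mu\pm\tau$ and the rest at $\mu$. This distribution is admissible, so

$$0\le(\pi^\circ)^\top s^R(\mu+\tau)\le2H(1+\tau^2/\sigma^2).$$

The polynomials $s_i^R$ thus have bounded degree and are uniformly bounded on a fixed interval. Along a subsequence with $R\to\infty$, their coefficients converge. Each limit $s_i$ is nonnegative on $\mathbb R$ and grows at most quadratically, so its degree is at most two. By (13), the polynomial

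$$F(\zeta)=\pi^\top s(\zeta)+\pi^\top h+a(\pi)\zeta \tag{14}$$

does not depend on $\pi\in\mathcal D$, and $\mathbb E_{\mathbb P^\circ}F\le\Psi^\circ$.

*Step 3: the split.* For $\omega\in\mathcal S$, (14) gives $F(a(\omega))=\omega^\top s(a(\omega))+a(\omega)^2/2$. Averaging over $\mathcal S$ forces $\omega^\top s(a(\omega))=0$ for every $\omega\in\mathcal S$.

Since $\mathcal S$ affinely spans $\mathcal D$, each remaining row has $\omega_i>0$ for some $\omega\in\mathcal S$. Hence $s_i$ has a real zero, and $s_i(\zeta)=\gamma_i(\zeta-t_i)^2$ with $\gamma_i\ge0$. Moreover, $t_i=a(\omega)$ whenever $\omega\in\mathcal S$ and $\gamma_i\omega_i>0$.

Comparing coefficients in (14) shows that

$$F_2=\sum_i\gamma_i\pi_i\qquad\text{and}\qquad F_1=a(\pi)-2\sum_i\gamma_it_i\pi_i$$

are constant on $\mathcal D$. At $\omega\in\mathcal S$ this gives $F_1=a(\omega)(1-2F_2)$. The set $\mathcal S$ contains at least two levels, so $F_2=1/2$ and $F_1=0$. Consequently,

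$$\lambda_t(\pi)=2\sum_{i:\,t_i=t}\gamma_i\pi_i$$

is a split of $a$ that is sharp on $\mathcal S$. ∎

### A.5. Proof of Proposition 2

*Realizing a right-hand side.* We first show that any $h$, with any ambiguity set, can be turned into an instance of (4). Translating $(y,f)$ sets the right-hand sides of the sign constraints to zero, and changes $\Psi$, $\Psi_\delta$ and $\hat\Psi$ by the same constant. Then $h=(q,0)$ for some $q\in\mathbb R^M$. Adding a common large constant to $q$ and $z$ makes both nonnegative and changes no loss.

Increasing $q_j$ by $\varepsilon$ raises each of the three losses by between $0$ and $r_j\varepsilon$, since one may add $\varepsilon$ to $y_j$. Take $N=M$, $S_i=q_i$, $w_{ii}=0$, and $w_{ij}=\max_kr_k$ for $i\ne j$. The allocation $x_{ii}=S_i$ is then optimal under each of the three losses. So a gap at $h$ is also a gap in the optimal value of (4).

By Proposition 1, it remains to show that all coordinates are resolvable on (3) if and only if (7) holds. Call a pair $(k,j)$ *free* if $c_{kj}=0$ and $r_k=r_j$. Condition (7) says that every pair is free or has $c_{kj}\ge r_k$.

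*Sufficiency.* Constraints with $c_{kj}\ge r_k$ are redundant. In the variables $\eta_j=\pi_j/r_j$, the remaining constraints are $0\le\eta\le1$ and $\eta_k\le\eta_j$ for free pairs. This system is totally unimodular. Each coordinate therefore has two levels, and Example 1 applies.

*Necessity.* Consider the connected components of the undirected graph of free pairs. Both $0$ and $r$ are vertices of $\mathcal D$. Let $\mathcal F$ be the smallest face containing them. The constraints tight at $r/2$ are those of the free pairs, so the affine hull of $\mathcal F$ consists of all vectors that are constant on components. By Lemma 1(5), each vertex of $\mathcal F$ has $\pi_j\in\{0,r_j\}$ for all $j$.

Fix a component $J$, with common fare $T$. The face $\{\pi\in\mathcal F:\pi_k=T\text{ for }k\in J\}$ is closed under coordinatewise minima. It thus has a least element, which is a vertex. Suppose this vertex has $\pi_j=r_j$ for some $j\notin J$. For $k\in J$, the inequality $\pi_k/T\le\pi_j/r_j$ then holds at every vertex of $\mathcal F$. It is tight at the relative interior point $r/2$, hence on the affine hull of $\mathcal F$, which is false. The least element is therefore $T\mathbf 1_J$. Its feasibility gives $c_{kj}\ge r_k$ for all $k\in J$ and $j\notin J$.

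It remains to exclude $0<c_{kj}<T$ with $k,j\in J$. Suppose such a pair exists, and let $U=\{i:c_{ki}=0\}\subseteq J$. The costs $c_{kj}$ satisfy the triangle inequality, so

$$t=\min\{c_{ii'}:i\in U,\ i'\notin U\}$$

is positive. Also $t\le c_{kj}<T$. The point $\omega=t\mathbf 1_U$ is a vertex: it is determined by the zero bounds outside $U$, the tight constraints from $k$ to $U$, and one constraint attaining $t$.

Put $\omega'=T\mathbf 1_J$ and $\theta=(T-t)/T$. The point $\omega+\theta\omega'$ lies in $\mathcal D$, because differences within $J$ are unchanged, its coordinates are at most $T$, and transfers leaving $J$ have $c_{ii'}\ge T$. Hence $(\omega+\theta\omega')/(1+\theta)$ is both a convex combination of $\omega$ and $\omega'$ and a proper convex combination of $0$ and a point of $\mathcal D$. The smallest face containing $\omega$ and $\omega'$ therefore contains $0$. Coordinate $k$ takes the distinct values $t$, $T$ and $0$ at these three vertices, contradicting Lemma 1(5). ∎

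### A.6. Proof of Proposition 3

The dual polytope of (8) consists of the vectors $0\le\eta\le1$ for which, on every arc, the value at the tail is at most the value at the head. The dual objective is $\pi^\top(q-z)$ with

$$\pi_j=\sum_s(t_{js}-t_{j,s-1})\eta_{js}.$$

By total unimodularity, the vertices are the feasible 0–1 vectors. For such a vector, the first kind of arc says that $\pi$ is a grid point and $\eta_{js}=\mathbf 1\{\pi_j\ge t_{js}\}$. The second kind says that $\pi_k\ge t_{ks}$ implies $\pi_j\ge t_{ks}-c_{kj}$. For grid points, these implications are equivalent to $\pi_k-\pi_j\le c_{kj}$. The vertices thus correspond to the grid points of (3). These include all vertices of (3), so (1) and (8) have the same value.

Set $\eta_{j0}=1$ and $\eta_{j,K_j+1}=0$. The functions $\eta_{js}-\eta_{j,s+1}$, indexed by $-t_{js}$ for $0\le s\le K_j$, form a split of the price $-\pi_j$ that is sharp at every vertex. Proposition 1 gives exactness.

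Problem (8) has $O(M^2K)$ variables and constraints. In each scenario, each variable has $2M+1$ rule coefficients. By conic duality, each affine constraint over the product set $\mathcal W_l$ becomes $O(M)$ variables, linear constraints and three-dimensional cones. This gives the stated size.

At a vertex of (3), every region is joined by a path of tight constraints to a region $i$ with $\pi_i\in\{0,r_i\}$. A tight constraint reads $(r_j-\pi_j)-(r_k-\pi_k)=d_{kj}$. Hence $r_j-\pi_j$ is one of $0,r_1,\dots,r_M$ plus a signed sum of at most $M-1$ dispatch costs. Both bounds on $K$ follow. ∎

### A.7. Proof of Proposition 4

We reduce from the following question: given integers $b_1,\dots,b_n$ with sum zero, does some nonempty proper subset also sum to zero? This is NP-hard. Indeed, take a Subset Sum instance with positive integers of total $W$ and target $0<V<W$, and append $-V$ and $V-W$. A nonempty proper zero-sum subset must contain exactly one of the two negative numbers, so one exists exactly when the target is attainable.

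Put $G=1+\sum_i|b_i|$, $T_i=G2^{n-i}$ and $T_i'=T_i+b_i$. Both sequences have the same sum $\Theta$. In each, every term exceeds the sum of the later terms.

Let $\mathcal S_T=\{\sum_i\pm T_i\}$, and define $\mathcal S_{T'}$ likewise. Distinct points of $\mathcal S_T$ are at least $2G$ apart, and replacing $T$ by $T'$ moves each signed sum by less than $G$. A common point must therefore use the same signs in both sums, and these signs satisfy $\sum_i\pm b_i=0$. So the answer is yes exactly when $\mathcal S_T\cap\mathcal S_{T'}$ contains a point other than $\pm\Theta$.

*Step 1: a cube.* Let

$$\mathcal K_T=\{(e_0,\dots,e_n):\ e_n=0,\ \ |e_{i-1}|\le e_i+T_i\text{ for }i\in[n]\}.$$

On this set $|e_i|\le\sum_{k>i}T_k$, so $e_i+T_i>0$ for $i\in[n]$. The vertices are thus given by $e_{i-1}=\pm(e_i+T_i)$, and their coordinates $e_0$ range over $\mathcal S_T$. Squaring and summing these equations gives $e_0^2=\sum_{i=1}^n(2T_ie_i+T_i^2)$ at each vertex. Hence

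$$F_T(\xi):=\max_{e\in\mathcal K_T}\Big\{\xi e_0-\sum_{i=1}^nT_ie_i\Big\}-\frac12\sum_{i=1}^nT_i^2=\frac{\xi^2-\operatorname{dist}(\xi,\mathcal S_T)^2}{2}.$$

Let $\xi$ have mean $0$, support $[-\Theta,\Theta]$ and variance at most $\sigma^2=(\Theta-G)^2$. The maximum of $\mathbb E(F_T+F_{T'})$ is attained, by compactness, and is at most $\sigma^2$. Equality holds exactly when some distribution on $\mathcal S_T\cap\mathcal S_{T'}$ has mean $0$ and variance $\sigma^2$.

In a no-instance this is impossible, since $\Theta>\sigma$. In a yes-instance there are common points $\pm s$ with $|s|\le\Theta-2G$, and a symmetric mixture of $\pm s$ and $\pm\Theta$ has variance $\sigma^2$.

*Step 2: a network.* We name regions by their coordinates in (3). Take coordinates $\alpha_i,\beta_i$ for $0\le i\le n$, where $\alpha_n$ and $\beta_n$ are the same region. For $i\in[n]$, require

$$\alpha_{i-1},\ \beta_{i-1}\in[\beta_i-T_i/2,\ \alpha_i+T_i/2].$$

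These are difference constraints with nonnegative costs, and they imply that $e_i=\alpha_i-\beta_i$ defines a point of $\mathcal K_T$. Conversely, any $e\in\mathcal K_T$ is realized, for any value of $\beta_0$, by giving all pairs a common midpoint. All coordinates then lie within $\Theta$ of $\beta_0$.

Build a second copy for $T'$ and identify $\alpha_0'$ with $\beta_0$, so that $\alpha_0=e_0+e_0'+\beta_0'$. Add a region $o$ with the constraint $\beta_0'-\pi_o\le2\Theta$. Give every region the fare $4\Theta$. Let $d_{kj}=c_{kj}$ be the shortest-path distance in the graph of these constraints, capped at $4\Theta$. The assumptions of section 3 hold, and (3) consists of our constraints together with $0\le\pi\le4\Theta$.

Choose the surpluses $q-z$ so that the dual objective is

$$\xi\alpha_0-\sum_{i=1}^nT_ie_i-\sum_{i=1}^nT_i'e_i'+\Theta\beta_0'-2\Theta\pi_o .$$

Only the surplus $\xi$ of region $\alpha_0$ is uncertain. This objective is the sum of the two cube objectives and the term $(\xi+\Theta)\beta_0'-2\Theta\pi_o$. For $|\xi|\le\Theta$, that term is at most $2\Theta(\xi+\Theta)$, with equality at $\pi_o=0$ and $\beta_0'=2\Theta$. At these values, any two points of the cubes can be realized with all coordinates in $[0,4\Theta]$. The loss is therefore

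$$F_T(\xi)+F_{T'}(\xi)+2\Theta(\xi+\Theta)+\frac12\sum_{i=1}^n\big(T_i^2+(T_i')^2\big).$$

Its worst-case expectation is at least $\sigma^2+2\Theta^2+\frac12\sum_i(T_i^2+(T_i')^2)$ exactly in yes-instances. The construction at the start of Appendix A.5 turns this into a threshold question for (4) with nonnegative supplies and demands. All data have polynomial encoding length. ∎
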